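\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\proofend}{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Optimal designs for the trend of shifted Ornstein-Uhlenbeck sheets
measured on arbitrary curves and networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baran and Stehl\'\i k showed that, among monotonic designs, equidistant ones
are optimal for the constant trend of an Ornstein-Uhlenbeck sheet. We remove
the monotonicity assumption. The Fisher information of an arbitrary planar
design is proved to be at most $1+\sum_e\tanh(\varrho_e/2)$, where the
$\varrho_e$ are the skewed edge lengths of any tree connecting the design
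points, and all cases of equality are determined. Hence equidistant monotonic
designs are exactly optimal among all designs that can be connected by a
curve or network of the same length, for every sample size and all correlation
parameters. The result extends to a sensor moving in a space-time field, and it
gives a sharp bound for the magnitude of finite subsets of the taxicab plane.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observations of a random field are often collected along a curve, such as an
isotherm, a cable or the route of a mobile instrument. The experimenter then
has to choose both the shape of the curve and the positions of the points on
it. For the Ornstein-Uhlenbeck (OU) process on an interval only the second
question arises, and \citet{KS} proved that equal spacing is optimal for a
constant trend; see also \citet{ZA}. \citet[Theorem 1]{BS} obtained the same
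conclusion for the OU sheet under their Condition D, which requires both
coordinates of the design points to increase. Later exact results concern
rectangular grids. \citet[Theorem 2.1]{BSS} found the optimal grid for the
trend, and \citet{Baran} and \citet{DMK} studied grids under other criteria.
All these results rest on an explicit inverse of the covariance matrix, which
is tridiagonal on a monotonic set and a Kronecker product on a grid. No such
formula is available for a general closed isotherm, zigzag route or branching
network.

The information on the trend also appears in metric geometry, as the
\emph{magnitude} of the design in a taxicab metric \citep{Leinster,LM}. The
magnitude of a tree with its own path metric is known
\citep[Proposition 5]{Bouafia}, and so is that of a rectangle
\citep{Leinster}. \citet{GM} and \citet{AG} bounded the magnitude of a space
of negative type by its number of points. However, magnitude need not grow
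when distances grow \citep[Theorem 4.1]{Pendyala}, so the formula for trees
does not by itself bound the information of a tree folded into the plane.

In the present paper we prove that bound. It allows us to replace Condition D
by a restriction on length alone. Lengths are measured in the skewed distance
\eqref{eq:dist} below, and a spanning tree is any tree whose vertices are the
design points; its edges may cross or overlap.

\bigskip
\noindent
{\bf Condition L($\lambda$)} \ {\em The design points have a spanning tree of
total length at most $\lambda$.}
\bigskip

Section \ref{sec:model} fixes the model, and Section \ref{sec:example} shows
by an example what goes wrong outside monotonic sets. The main results are
stated in Section \ref{sec:trend}. Section \ref{sec:appl} gives applications
and Section \ref{sec:concl} concludes. All proofs are collected in the
Appendix.

\section{Statistical Model}
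\label{sec:model}

We observe
\begin{equation}
\label{model}
Y(x)=\theta+\varepsilon(x),\qquad
x=(s,t)\in\mathcal X=[a_1,b_1]\times[a_2,b_2],
\end{equation}
where $\varepsilon$ is a centred Gaussian field with
\begin{equation}
\label{eq:dist}
\E\,\varepsilon(x)\varepsilon(x')=\sigma^2\exp\big(-\varrho(x,x')\big),
\qquad \varrho(x,x'):=\alpha|s-s'|+\beta|t-t'|.
\end{equation}
The parameters $\alpha,\beta,\sigma>0$ are known, and we take $\sigma=1$. A
design is a set $\xi=\{x_1,\ldots,x_n\}$ of distinct points $x_i=(s_i,t_i)$.
Its covariance matrix $C$, with entries $C_{ij}=\exp(-\varrho(x_i,x_j))$, is
positive definite, and the Fisher information on $\theta$ is
\begin{equation}
\label{eq:var}
M_\theta(\xi)=\one^\top C^{-1}\one
=\max_{w\in\mathbb R^n}\big(2\,\one^\top w-w^\top Cw\big).
\end{equation}
The maximum is attained only at the weight vector $w=C^{-1}\one$, which is
proportional to the coefficients of the best linear unbiased estimator.

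For an edge $e=\{i,j\}$ of a spanning tree $T$ put
$\varrho_e:=\varrho(x_i,x_j)$ and $q_e:=\exp(-\varrho_e)$. Let
$\varrho_T(i,j)$ be the sum of the $\varrho_e$ along the path from $i$ to $j$
in $T$. We call $T$ \emph{geodesic} if $\varrho_T(i,j)=\varrho(x_i,x_j)$ for
all $i,j$. The path $x_1,\ldots,x_n$ is geodesic exactly when each of the
sequences $(s_i)$ and $(t_i)$ is weakly monotone. In particular, every design
satisfying Condition D satisfies Condition L($\Lambda$), where
\[
\Lambda:=\alpha(b_1-a_1)+\beta(b_2-a_2).
\]

\section{Motivating example: a branching set of sensors}
\label{sec:example}

Straightening a route keeps the distances between neighbours and can only
increase the other distances. It is tempting to conclude that it increases the
information. By \eqref{eq:var} this reasoning is valid when the weights of the
original design are nonnegative, but in the plane they need not be.

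Let $\alpha=\beta=1$, $d=\log(5/4)$ and $h\geq0$, and place four sensors at
\[
(-d,0),\qquad (d,0),\qquad (0,-d),\qquad (0,h).
\]
The mean of the first three observations has variance $v=19/25$, and its
covariance with the fourth is $r=\frac45\exp(-h)$. By symmetry
$M_\theta=(1+v-2r)/(v-r^2)$. For $h=0$ this equals $4/3$, and the fourth
sensor has weight $-1/3$. For $h=\log(20/19)$ it equals $25/19<4/3$. Thus
moving one sensor away from all the others loses information.

Nor can a comparison with trees follow from the triangle inequality and
positive definiteness alone. The proof of Theorem 4.1 of \citet{Pendyala}
contains a fourteen-point metric space whose exponential kernel is positive
definite at every scale, and whose magnitude tends to $127/73$ as the scale
tends to zero. The magnitude of each of its spanning trees tends to $1$.

\section{Estimation of the trend parameter}
\label{sec:trend}

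Under Condition D, \citet{BS} expressed $M_\theta$ as a sum over pairs of
consecutive points. Our main theorem says that the same expression is an upper
bound for every design and every way of connecting its points.

\begin{thm}
\label{main}
Let the model \eqref{model}--\eqref{eq:dist} be observed on an arbitrary
design $\xi$, and let $T$ be any spanning tree of $\xi$. Then
\begin{equation}
\label{eq:main}
M_\theta(\xi)\leq 1+\sum_{e\in T}\frac{1-q_e}{1+q_e}
=1+\sum_{e\in T}\tanh\frac{\varrho_e}2 .
\end{equation}
Equality holds if and only if $T$ is geodesic.
\end{thm}

The bound is smallest for a minimum spanning tree. The proof does not invert
$C$. We take a worst possible counterexample, cut off its leftmost points, and
compare it with two smaller designs that overlap at randomly chosen endpoints
of the cut edges.

Theorem \ref{main} solves the design problem under a length restriction.

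\begin{thm}
\label{design}
Let $n\geq2$ and $\lambda>0$. Every $n$-point design satisfying Condition
L($\lambda$) has
\begin{equation}
\label{eq:opt}
M_\theta(\xi)\leq M_\theta(n;\lambda):=1+(n-1)\tanh\frac{\lambda}{2(n-1)},
\end{equation}
with equality if and only if it has a geodesic spanning tree all of whose
edges have length $\lambda/(n-1)$. For $\lambda\leq\Lambda$ the bound is
attained in $\mathcal X$ by an equidistant monotonic design, which is
therefore optimal among all $n$-point designs satisfying Condition
L($\lambda$).
\end{thm}

Taking $\lambda=\Lambda$ and admitting only competitors that satisfy Condition
D gives Theorem 1 of \citet{BS}. For routes, monotonicity now becomes a
conclusion. If the path $x_1,\ldots,x_n$ has length at most $\lambda$ and the
design attains \eqref{eq:opt}, then both coordinates are weakly monotone along
the path and all steps have the same length. For networks there are further
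optimal designs, for example a cross with arms parallel to the axes, a point
at its centre and the same skewed spacing on all arms.

Some restriction on length is necessary. For $\alpha=\beta=1$ the four
vertices of the unit square give $M_\theta=(1+\tanh\frac12)^2\approx2.138$. As
\citet{BS} noted, this exceeds the monotonic optimum
$M_\theta(4;2)\approx1.965$. These vertices need a network of length $3$.
Theorem \ref{design} shows that, in any rectangle and for any $n$, a design
can beat the monotonic optimum only if all its spanning trees are longer than
$\Lambda$.

\section{Applications}
\label{sec:appl}

\subsection*{Measurement along isotherms}

Points on a rectifiable curve of skewed length $\lambda$, joined in their
order along the curve, satisfy Condition L($\lambda$). Hence \eqref{eq:opt}
holds on closed, spiral and self-intersecting curves as well, and
\begin{equation}
\label{eq:curve}
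M_\theta(\xi)<1+\lambda/2
\end{equation}
for any number of observations. Dense monotonic designs show that this bound
cannot be lowered. Consequently, an unbiased estimator of $\theta$ with
variance $v<1$ requires a curve of length greater than $2(1/v-1)$.

\subsection*{A sensor moving in a space-time field}

Suppose that the field also depends on time $\tau$, and that the distance in
\eqref{eq:dist} is replaced by
\begin{equation}
\label{eq:time}
\varrho(x,x'):=\alpha|s-s'|+\beta|t-t'|+\gamma|\tau-\tau'|,
\qquad x=(s,t,\tau),\quad \gamma>0 .
\end{equation}

\begin{thm}
\label{moving}
Let the field with distance \eqref{eq:time} be observed at distinct points
$x_i=(s_i,t_i,\tau_i)$ with $\tau_1\leq\ldots\leq\tau_n$ and arbitrary
locations $(s_i,t_i)$. Then
\[
M_\theta\leq1+\sum_{i=1}^{n-1}\tanh\frac{\varrho(x_i,x_{i+1})}2,
\]
and equality holds if $(s_i)$ and $(t_i)$ are monotone.
\end{thm}

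Thus, for given observation times and skewed step lengths, a sensor gains
nothing by turning back in either coordinate.

\subsection*{Magnitude in the taxicab plane}

In geometric terms, Theorem \ref{main} states that at every scale the
magnitude of a finite subset of $\ell_1^2$ is at most that of any of its
spanning trees with the path metric. The magnitude of a compact subset of
$\ell_1^2$ is the supremum over its finite subsets \citep{LM}. So by
\eqref{eq:curve} a curve of taxicab length $\lambda$ has magnitude at most
$1+\lambda/2$, the magnitude of a segment of that length.

\section{Conclusions}
\label{sec:concl}

We have obtained a sharp upper bound on the trend information of an arbitrary
design for the OU sheet, together with its equality cases. It determines all
optimal designs under a length budget $\lambda\leq\Lambda$, for every sample
size and all correlation parameters. For $\lambda>\Lambda$ the bound remains
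valid, but we have not determined the optimal design. We also do not know
whether \eqref{eq:main} holds for all trees in three or more dimensions, since
Lemma \ref{select} below uses the plane in an essential way.

\appendix
\section{Appendix}

\subsection{Notation}

After rescaling the axes we may assume $\alpha=\beta=1$. For an edge $e$ put
\[
p_e:=\psi(q_e),\quad\text{where}\quad\psi(u):=\frac{2u}{1+u},
\qquad\text{and}\qquad z_e:=\frac1{\cosh(\varrho_e/2)} .
\]
The numbers $q_e,p_e,z_e$ lie in $(0,1]$ and decrease as $\varrho_e$ grows.
They satisfy
\begin{equation}
\label{eq:id}
1-p_e=\tanh\frac{\varrho_e}2,\quad p_e=z_e\sqrt{q_e},\quad
z_e^2=\frac{2p_e}{1+q_e}=p_e(2-p_e),\quad
\frac{\mathrm dp_e}{\mathrm d\varrho_e}=-\frac{z_e^2}2 .
\end{equation}
By the triangle inequality,
\begin{equation}
\label{eq:lip}
q_e\leq C_{ik}/C_{jk}\leq1/q_e\qquad\text{for $e=\{i,j\}$ and all $k$.}
\end{equation}
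Coordinate unit vectors are denoted by $\uu_i$.

A \emph{configuration} $\K$ consists of a nonempty finite family of points
$(x_i)_{i\in I}$, not necessarily distinct, a forest $T$ on $I$, and a vector
$w\in\mathbb R^I$. Its matrix $C$ is positive semidefinite. For $\eta\geq0$
let $C_\eta:=C+\eta\,\mathrm{Id}$ and
\[
Q_\eta(w):=2\,\one^\top w-w^\top C_\eta w,\qquad
\Delta_\eta(\K):=Q_\eta(w)-|I|+\sum_{e\in T}p_e .
\]
By \eqref{eq:var} and \eqref{eq:id}, inequality \eqref{eq:main} follows once
we show that
\begin{equation}
\label{eq:goal}
\Delta_0(\K)\leq0\qquad\text{for every configuration $\K$.}
\end{equation}
The parameter $\eta$ serves only to ensure that a maximizing configuration
exists.

\subsection{Two lemmas on cutting a tree}
\label{sec:lemmas}

In this subsection $T$ is a spanning tree on $I$, $|I|=n$, and the first
coordinates $s_i$ are not all equal. Let $I_0$ be the set of indices at which
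$s_i$ is minimal, let $I_1:=I\setminus I_0$, and let $E$ be the set of edges
of $T$ between $I_0$ and $I_1$. We write $e=\{e_0,e_1\}$ with $e_a\in I_a$.
The horizontal and vertical extents of $e\in E$ are denoted by $d_e>0$ and
$\delta_e\geq0$, so that $\varrho_e=d_e+\delta_e$ and $q_e<1$.

For $e\in E$ and $a\in\{0,1\}$ let $P_e^a$ be independent random sets with
\[
P_e^a=\begin{cases}
\{e_a\}&\text{with probability }1-p_e/2,\\
\{e_0,e_1\}&\text{with probability }p_e/2 .
\end{cases}
\]
Given $R\subset E$, put $\bar P_e^a:=P_e^a$ for $e\in R$ and
$\bar P_e^a:=\{e_a\}$ for $e\notin R$. For distinct $e,f\in E$ define
\[
g_{ef}:=\min_{a\in\{0,1\}}\E\,\psi\Big(\max_{i\in\bar P_e^a,\,
j\in\bar P_f^a}C_{ij}\Big),\qquad
\ell_{ef}:=\frac{z_e^2z_f^2}4\sum_{i\in e,\,j\in f}C_{ij}.
\]
In Lemma \ref{split}, $\ell_{ef}$ will be the loss caused by the correlation
of two cut edges, and $g_{ef}$ the gain from joining them by a new edge. The
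first lemma shows that the gains can be made to cover the losses.

\begin{lem}
\label{select}
There are a nonempty set $R\subset E$ of pairwise disjoint edges and a tree
$H$ with vertex set $E$ such that
\[
S:=\sum_{\{e,f\}\in H}g_{ef}-\sum_{\{e,f\}\subset R}\ell_{ef}
-\frac12\sum_{e\in E\setminus R}p_e^2\ \geq0 ,
\]
where the first two sums run over unordered pairs of distinct edges. If
$|E|\geq2$, then $S>0$.
\end{lem}

\noindent{\it Proof.} If $|E|=1$, take $R=E$, so that $S=0$. Assume
$|E|\geq2$. The edges of $H$ will be called \emph{links}.

\medskip
\noindent{\it Step 1: moment bounds.}
Let $h$ be a positive function on $e$ with $q_e\leq h(e_0)/h(e_1)\leq1/q_e$,
and let $X:=\max_{i\in P_e^a}h(i)$. We claim that
\begin{equation}
\label{eq:one}
\E X\geq z_e^2\,\frac{h(e_0)+h(e_1)}2,\qquad
\E X\geq z_e\sqrt{h(e_0)h(e_1)},\qquad
\E X^2\leq\frac{(\E X)^2}{z_e^2}.
\end{equation}
Normalize $h(e_a)=1$ and put $r:=h(e_{1-a})$, so that
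$\E X=1+\frac12p_e(r-1)_+$. The first bound is clear for $r\leq1$. On
$[1,1/q_e]$ both its sides are affine in $r$, and they agree at $r=1/q_e$, so
it holds there too. The second bound follows from
$\E X\geq(1-p_e/2)+rp_e/2\geq\sqrt{p_e(2-p_e)r}$. The third is the Kantorovich
inequality: since $1\leq X\leq1/q_e$,
\[
\E X^2\leq\Big(1+\frac1{q_e}\Big)\E X-\frac1{q_e}
\leq\frac{(1+q_e)^2}{4q_e}(\E X)^2 .
\]

For distinct $e,f\in E$ let
\begin{gather*}
Z^a_{ef}:=\max_{i\in P_e^a,\,j\in P_f^a}C_{ij},\qquad
D_{ef}:=\frac14\sum_{i\in e,\,j\in f}\varrho(x_i,x_j),\\
L_{ef}:=\max\big\{\ell_{ef},\ z_ez_f\exp(-D_{ef})\big\}.
\end{gather*}
Condition on $P_f^a$ and apply \eqref{eq:one} to
$h(i)=\max_{j\in P_f^a}C_{ij}$, as \eqref{eq:lip} allows. The conditional mean
$V:=\E(Z^a_{ef}\mid P_f^a)$ satisfies
\[
V\geq z_e^2\max_{j\in P_f^a}\frac{C_{e_0j}+C_{e_1j}}2,\qquad
V\geq z_e\max_{j\in P_f^a}\sqrt{C_{e_0j}C_{e_1j}},
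\]
and $\E(Z^a_{ef})^2\leq\E V^2/z_e^2$. Enlarging $P_f^a$ multiplies $V$ by a
factor in $[1,1/q_f]$. Applying \eqref{eq:one} again, now for $f$, we get
\begin{equation}
\label{eq:two}
\E Z^a_{ef}\geq L_{ef},\qquad
\E(Z^a_{ef})^2\leq\frac{(\E Z^a_{ef})^2}{z_e^2z_f^2}.
\end{equation}
For any positive random variable $Z$, the Cauchy--Schwarz inequality gives
$(\E Z)^2\leq\E\frac Z{1+Z}\cdot\E(Z+Z^2)$. Hence
\begin{equation}
\label{eq:cs}
\E Z^2\leq\kappa(\E Z)^2\quad\Longrightarrow\quad
\E\psi(Z)\geq\frac{2\,\E Z}{1+\kappa\,\E Z},
\end{equation}
and the last expression is strictly increasing in $\E Z$.

\medskip
\noindent{\it Step 2: choice of $R$.}
Put
\begin{equation}
\label{eq:omega}
\omega_e:=\frac{p_ez_e^2}{4-q_e}=\frac{2p_e^2}{(1+q_e)(4-q_e)}
\leq\frac{p_e^2}2 .
\end{equation}
Examine the edges of $E$ in order of nondecreasing length. If an edge $f$
already placed in $R$ has $L_{ef}>\omega_e$, reject $e$ and link it to one
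such $f$. Otherwise place $e$ in $R$. Then any two edges of $R$ can be named
$e,f$ so that
\begin{equation}
\label{eq:sep}
\varrho_e\geq\varrho_f\qquad\text{and}\qquad L_{ef}\leq\omega_e .
\end{equation}

\medskip
\noindent{\it Step 3: rejected edges.}
Let $e$ be rejected and linked to $f\in R$, so that $z_f\geq z_e$. Fix $a$ and
put $Z:=\max_{j\in P_f^a}C_{e_aj}$, the variable appearing in $g_{ef}$. We
have $Z^a_{ef}=Z$ if $P_e^a=\{e_a\}$, and $Z^a_{ef}\leq Z/q_e$ otherwise. Thus
$\E Z^a_{ef}\leq2\,\E Z/(1+q_e)$, and \eqref{eq:two} gives
\[
\E Z>\frac{1+q_e}2\,\omega_e=\frac{p_e^2}{4-q_e}.
\]
By \eqref{eq:one} we may use \eqref{eq:cs} with $\kappa=z_e^{-2}$. As
$p_e^2/z_e^2=q_e$, we obtain
\begin{equation}
\label{eq:rej}
g_{ef}>\frac{2p_e^2/(4-q_e)}{1+q_e/(4-q_e)}=\frac{p_e^2}2 .
\end{equation}

\medskip
\noindent{\it Step 4: the edges of $R$ lie one above another.}
All left endpoints are on one vertical line, so the horizontal distances
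contribute
\[
\tfrac14\big(d_e+d_f+|d_e-d_f|\big)=\tfrac12\max(d_e,d_f)
\]
to $D_{ef}$. Let $e,f\in R$ be as in \eqref{eq:sep}. Suppose that the closed
intervals spanned by their $t$-coordinates have a common point. By the
triangle inequality through that point, the vertical distances contribute at
most $(\delta_e+\delta_f)/2$. Then $D_{ef}\leq(\varrho_e+\varrho_f)/2$ and
$L_{ef}\geq p_ep_f\geq p_e^2>\omega_e$, a contradiction.

The intervals are therefore disjoint, and so are the edges. Number the edges
of $R$ from bottom to top as $f^1,\ldots,f^m$, and link each of them to the
next. Together with the links of Step 2 this defines the tree $H$. Let
$\bar t_j$ be the height of the midpoint of $f^j$, write $z_j:=z_{f^j}$, and
for $j<m$ put
\[
y_j:=\exp(\bar t_j-\bar t_{j+1}),\qquad
h_j:=y_j^2\max(z_j,z_{j+1})^2 .
\]

\medskip
\noindent{\it Step 5: consecutive edges of $R$.}
Let $\{e,f\}=\{f^j,f^{j+1}\}$ be named as in \eqref{eq:sep}, and write
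$q:=q_e$ and $L:=L_{ef}$. The vertical distances contribute exactly
$\bar t_{j+1}-\bar t_j$ to $D_{ef}$, and the horizontal ones at most
$\varrho_e/2$. Hence $L\geq z_ez_f\sqrt q\,y_j=p_ez_fy_j$. Since
$L\leq\omega_e$ and $z_e\leq z_f$, it follows that
\begin{equation}
\label{eq:yh}
y_j\leq\frac{z_e^2}{z_f(4-q)}\leq\frac13,\qquad
h_j=(z_fy_j)^2\leq\frac{L\,\omega_e}{p_e^2}=\frac{2L}{(1+q)(4-q)}.
\end{equation}
Moreover
\[
\frac L{z_e^2z_f^2}\leq\frac{\omega_e}{z_e^4}=\frac{1+q}{2(4-q)},
\]
so \eqref{eq:two} and \eqref{eq:cs} give $g_{ef}\geq4(4-q)L/(9-q)$. As
$\ell_{ef}\leq L$ and $0<q<1$,
\begin{equation}
\label{eq:adj}
\begin{split}
g_{ef}-\ell_{ef}-\frac32h_j
&\geq L\Big(\frac{7-3q}{9-q}-\frac3{(1+q)(4-q)}\Big)\\
&=L\,\frac{(1-q)(1+13q-3q^2)}{(9-q)(1+q)(4-q)}>0 .
\end{split}
\end{equation}

\medskip
\noindent{\it Step 6: the other pairs in $R$.}
Let $k\geq j+2$. We discard the horizontal distances in $\ell_{f^jf^k}$, and
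then use $z_e\cosh(\delta_e/2)\leq1$ and the first bound in \eqref{eq:yh}:
\begin{align*}
\ell_{f^jf^k}
&\leq z_j^2z_k^2\cosh\frac{\delta_{f^j}}2\cosh\frac{\delta_{f^k}}2\;
y_j\cdots y_{k-1}\\
&\leq3^{-(k-j-2)}(z_jy_j)(z_ky_{k-1})
\leq3^{-(k-j-2)}\,\frac{h_j+h_{k-1}}2 .
\end{align*}
In the sum over all such pairs, each $h_j$ has total coefficient at most
$\sum_{i\geq0}3^{-i}=3/2$. By \eqref{eq:adj}, the links within $R$ therefore
cover $\sum_{\{e,f\}\subset R}\ell_{ef}$. By \eqref{eq:rej}, the other links
cover $\frac12\sum_{E\setminus R}p_e^2$. There is at least one link, and both
\eqref{eq:rej} and \eqref{eq:adj} are strict, so $S>0$. \proofend

\bigskip
Fix $R$, $H$ and $S$ as in Lemma \ref{select}, and define the random index
sets
\[
I_a^+:=I_a\cup\bigcup_{e\in R}P_e^a,\qquad a=0,1 .
\]

\begin{lem}
\label{split}
Let $\K=((x_i)_{i\in I},T,w)$ and $\eta\geq0$ satisfy
\begin{equation}
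\label{eq:stat}
C_\eta w=\one\qquad\text{and}\qquad
J:=2\sum_{i\in I_0,\,j\in I_1}w_iw_jC_{ij}\geq\frac12\sum_{e\in E}z_e^2 .
\end{equation}
Then there are random configurations $\K_a$ with points
$(x_i)_{i\in I_a^+}$, $a=0,1$, such that
\[
\E\big[\Delta_\eta(\K_0)+\Delta_\eta(\K_1)\big]\geq\Delta_\eta(\K)+S-\eta n .
\]
\end{lem}

\noindent{\it Proof.} {\it Step 1: the vectors.}
Vectors indexed by a subset of $I$ are extended by zero, which does not change
$Q_\eta$. Let $w^a$ be the restriction of $w$ to $I_a$. The vector of $\K_a$
is $v^a:=w^a+\mu^a$, where $\mu^a:=\sum_{e\in R}\mu_e^a$ and
\[
\mu_e^a:=\begin{cases}
(p_e/2)\,\uu_{e_a}&\text{if }P_e^a=\{e_a\},\\
(1-p_e/2)\,\uu_{e_{1-a}}&\text{otherwise.}
\end{cases}
\]
It is supported on $I_a^+$. By \eqref{eq:id},
\[
\E\mu_e^a=\frac{z_e^2}4(\uu_{e_0}+\uu_{e_1}),\qquad
\E\big[(\mu_e^a)^\top C_\eta\,\mu_e^a\big]=(1+\eta)\frac{z_e^2}4 .
\]
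In particular, $\nu:=\E\mu^a$ is the same for both values of $a$. We have
$Q_\eta(w^0)+Q_\eta(w^1)=Q_\eta(w)+J$ and
\[
Q_\eta(v^a)=Q_\eta(w^a)+2(\mu^a)^\top(\one-C_\eta w^a)
-(\mu^a)^\top C_\eta\,\mu^a .
\]
The expectations of the two middle terms add up to
$2\nu^\top(2\cdot\one-C_\eta w)=2\nu^\top\one=\sum_{e\in R}z_e^2$. Distinct
edges $e,f\in R$ are disjoint and their random sets are independent, so
$\E[(\mu_e^a)^\top C_\eta\,\mu_f^a]=\ell_{ef}/4$. Therefore
\begin{equation}
\label{eq:Q}
\E\big[Q_\eta(v^0)+Q_\eta(v^1)\big]
=Q_\eta(w)+J+\frac{1-\eta}2\sum_{e\in R}z_e^2
-\sum_{\{e,f\}\subset R}\ell_{ef}.
\end{equation}

\medskip
\noindent{\it Step 2: distributing the links.}
Let $T[I_a]$ be the forest induced on $I_a$. Let $\Pi_a$ be the linear map on
$\mathbb R^E$ that sends $\uu_e$ to the unit vector indexed by the component
of $T[I_a]$ containing $e_a$. Contracting the components of $T[I_0]$ and
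$T[I_1]$ turns $T$ into a tree with edge set $E$, and $(\Pi_0,\Pi_1)$ records
the sum of the coordinates of a vector at each vertex of that tree. The
support of a nonzero vector is a forest and has a leaf, so $(\Pi_0,\Pi_1)$ is
injective.

For each $a$ we run the usual greedy algorithm. Go through the links $\{e,f\}$
in order of nonincreasing $g_{ef}$, and put a link into $H_a$ if
$\Pi_a(\uu_e-\uu_f)$ is not in the span of the corresponding vectors of the
links already in $H_a$. For $u>0$ let $W_u$ be the span of the vectors
$\uu_e-\uu_f$ over the links with $g_{ef}>u$. Since $H$ is a tree, there are
$\dim W_u$ such links. Exactly $\dim\Pi_aW_u$ of them belong to $H_a$, and
injectivity gives $\dim\Pi_0W_u+\dim\Pi_1W_u\geq\dim W_u$. Integrating over
$u$ yields
\begin{equation}
\label{eq:links}
\sum_{H_0}g_{ef}+\sum_{H_1}g_{ef}\geq\sum_Hg_{ef}.
\end{equation}
The sets $H_a$ are not random. By linear independence, the links of $H_a$,
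viewed as edges between components of $T[I_a]$, contain no loop and no cycle.

\medskip
\noindent{\it Step 3: the forests.}
The forest $T_a$ of $\K_a$ is built from $T[I_a]$ as follows. For every
$e\in R$ with $P_e^a=\{e_0,e_1\}$, attach $e_{1-a}$ as a leaf by the edge $e$.
These new vertices are distinct. Then, for every link $\{e,f\}\in H_a$, join a
pair $i\in\bar P_e^a$, $j\in\bar P_f^a$ that maximizes $C_{ij}$. By Step 2 the
result is a forest on $I_a^+$.

Each $e\in R$ is attached to each side with probability $p_e/2$, and it then
contributes one vertex and one edge. The edge added for a link contributes
$\psi(C_{ij})$, whose mean is at least $g_{ef}$. With \eqref{eq:links} we get
\begin{equation}
\label{eq:B}
\begin{split}
\E\sum_{a=0}^1\Big(-|I_a^+|+\sum_{e\in T_a}p_e\Big)
\geq{}&-n+\sum_{e\in T}p_e-\sum_{e\in E}p_e\\
&-\sum_{e\in R}p_e(1-p_e)+\sum_Hg_{ef}.
\end{split}
\end{equation}
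Add \eqref{eq:Q} and \eqref{eq:B}, and insert the lower bound for $J$. The
term containing $\eta$ is at least $-\eta n$. Apart from it, an edge $e\in R$
contributes $z_e^2-p_e(2-p_e)=0$, and an edge $e\in E\setminus R$ contributes
$z_e^2/2-p_e=-p_e^2/2$. This proves the lemma. \proofend

\subsection{Proof of Theorem \ref{main}}

\noindent{\it The inequality.}
We prove \eqref{eq:goal} by induction on $n=|I|$. For $n=1$ it reads
$2w-w^2\leq1$. For $n=2$ and $q=C_{12}$ we have
$w^\top Cw\geq\frac{1+q}2(w_1+w_2)^2$, so $Q_0(w)\leq2/(1+q)=2-\psi(q)$.

Let $n\geq3$. Fix $\eta>0$ and a square $[-N,N]^2$. Since
$Q_\eta(w)\leq2\,\one^\top w-\eta\|w\|^2$, the function $\Delta_\eta$ attains
its maximum $\Delta^*$ over all $n$-point configurations in the square, say at
$\K$. We claim that $\Delta^*\leq4\eta n$, and we may suppose $\Delta^*>0$.

Adding an edge increases $\Delta_\eta$, so the forest of $\K$ is a spanning
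tree. Maximality in $w$ gives $C_\eta w=\one$. The points do not all coincide,
since otherwise $Q_\eta(w)\leq1$ and all $p_e=1$, giving $\Delta^*\leq0$.
After exchanging the axes if necessary, we are in the setting of Section
\ref{sec:lemmas}.

Move the points of $I_0$ to the right by a small $h>0$, keeping $T$ and $w$
fixed. They stay in the square, all distances between $I_0$ and $I_1$ decrease
by $h$, and the other distances are unchanged. By \eqref{eq:id}, the right
derivative of $\Delta_\eta$ at $h=0$ is $-J+\frac12\sum_Ez_e^2$. It cannot be
positive, so \eqref{eq:stat} holds and Lemma \ref{split} applies.

If $I_a^+\neq I$, then $\Delta_\eta(\K_a)\leq\Delta_0(\K_a)\leq0$ by
induction. If $I_a^+=I$, then $\Delta_\eta(\K_a)\leq\Delta^*$. The latter
event requires every index of $I_{1-a}$ to be added through its own edge of
$R$, so it has probability at most $2^{-|I_{1-a}|}$. As $n\geq3$, these two
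probabilities add up to at most $3/4$. Thus
$\frac34\Delta^*\geq\Delta^*-\eta n$, which is the claim.

Every $n$-point configuration lies in some square, so it satisfies
$\Delta_\eta\leq4\eta n$ for all $\eta>0$. Letting $\eta\to0$ proves
\eqref{eq:goal}.

\medskip
\noindent{\it Geodesic trees give equality.}
This part is the known formula for the magnitude of a tree
\citep[Proposition 5]{Bouafia}. We recall the weights because they are needed
below. Choose a root $o$, direct each edge $e=(i,j)$ away from it, and put
\begin{equation}
\label{eq:w}
v:=\uu_o+\sum_{e=(i,j)\in T}\frac{\uu_j-q_e\uu_i}{1+q_e}.
\end{equation}
If $T$ is geodesic, then $(C_{kj}-q_eC_{ki})/(1+q_e)$ equals $C_{kj}-C_{ki}$
when $e$ is on the path from $o$ to $k$, and it vanishes otherwise. The sum
telescopes to $(Cv)_k=1$. Hence $v=C^{-1}\one$, and $M_\theta=\one^\top v$ is
the right-hand side of \eqref{eq:main}.

\medskip
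\noindent{\it Equality forces a geodesic tree.}
We again use induction, the cases $n\leq2$ being trivial. Suppose that
equality holds in \eqref{eq:main}, and let $w=C^{-1}\one$. The resulting
configuration has $\Delta_0=0$, so it maximizes $\Delta_0$. As above, after
exchanging the axes if necessary, \eqref{eq:stat} holds with $\eta=0$. Lemma
\ref{split} and \eqref{eq:goal} give
\[
0\geq\E\big[\Delta_0(\K_0)+\Delta_0(\K_1)\big]\geq S\geq0 .
\]
By Lemma \ref{select}, $E=R=\{e\}$ is a single edge. Moreover
$\Delta_0(\K_a)=0$ for every outcome of the random sets.

Take the outcome $P_e^a=\{e_a\}$, $a=0,1$. Then $\K_a$ has index set $I_a$,
spanning tree $T[I_a]$ and vector $v^a=w^a+\frac12p_e\uu_{e_a}$. So this
subdesign attains equality in \eqref{eq:main}, and $v^a$ is its weight vector.
By induction $T[I_a]$ is geodesic, and $v^a$ is given by \eqref{eq:w} for
$T[I_a]$ with root $e_a$.

Let $k\in I_0$. Then $(Cv^0)_k=1=(Cw)_k$. Since
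$v^0+v^1=w+\frac12p_e(\uu_{e_0}+\uu_{e_1})$, we get from \eqref{eq:lip} that
\[
(Cv^1)_k=\frac{p_e}2\big(C_{ke_0}+C_{ke_1}\big)
\leq\frac{p_e}2\Big(\frac1{q_e}+1\Big)C_{ke_1}=C_{ke_1}.
\]
On the other hand, \eqref{eq:w} gives
\[
(Cv^1)_k=C_{ke_1}+\sum_{f=(i,j)\in T[I_1]}\frac{C_{kj}-q_fC_{ki}}{1+q_f},
\]
where every term of the sum is nonnegative by \eqref{eq:lip}. Hence
$C_{ke_1}=q_eC_{ke_0}$, and $C_{kj}=q_fC_{ki}$ for all edges $f=(i,j)$ of
$T[I_1]$. As $T[I_0]$ is geodesic, this means that
$\varrho(x_k,x_j)=\varrho_T(k,j)$ for all $k\in I_0$ and $j\in I_1$. So $T$ is
geodesic. \proofend

\subsection{Proof of Theorem \ref{design}}

Let $T$ be any spanning tree of length at most $\lambda$. The function
$\tanh$ is strictly increasing and strictly concave on $[0,\infty)$. Theorem
\ref{main} and Jensen's inequality therefore give
\[
M_\theta(\xi)\leq1+\sum_{e\in T}\tanh\frac{\varrho_e}2
\leq1+(n-1)\tanh\frac\lambda{2(n-1)} .
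\]
The first inequality is an equality exactly when $T$ is geodesic, and the
second exactly when all $\varrho_e$ equal $\lambda/(n-1)$. For
$\lambda\leq\Lambda$ both conditions hold for the path through the points
\[
x_i=(a_1,a_2)+\frac{i-1}{n-1}\,\frac\lambda\Lambda\,(b_1-a_1,\,b_2-a_2),
\qquad i=1,\ldots,n,
\]
which lie in $\mathcal X$. \proofend

\subsection{Proof of Theorem \ref{moving}}

Rescale so that $\alpha=\beta=\gamma=1$. Consider configurations in
$\mathbb R^3$ with nondecreasing times whose forest is the path
$1,\ldots,n$. We show by induction on $n$ that they satisfy $\Delta_0\leq0$.
The cases $n\leq2$ are as before. For $n\geq3$ and $\eta>0$, let $\K$ maximize
$\Delta_\eta$ over such configurations in a closed cube, and suppose that the
maximum $\Delta^*$ is positive.

If all times were equal, then $\K$ would be planar, contradicting
\eqref{eq:goal}. So $\tau_k<\tau_{k+1}$ for some $k$. Put
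$I_0:=\{1,\ldots,k\}$ and $I_1:=\{k+1,\ldots,n\}$. Slightly increasing the
first $k$ times by a common amount is an admissible variation, and
\eqref{eq:stat} follows as before.

Here $E$ consists of the single edge $\{k,k+1\}$. With $R=E$, no links and
$S=0$, the proof of Lemma \ref{split} makes no use of the plane, and it
produces configurations on subpaths. These belong to the same class. As in the
proof of Theorem \ref{main} we obtain $\Delta^*\leq4\eta n$, and letting
$\eta\to0$ gives the inequality. If all three coordinates are monotone, then
the path is geodesic, and \eqref{eq:w} gives equality. \proofend

\begin{thebibliography}{99}

\bibitem[Asao and Gomi(2025)]{AG}
Asao, Y. and Gomi, K. (2025). Geometric interpretation of magnitude.
arXiv:2510.26118.

\bibitem[Baran(2017)]{Baran}
Baran, S. (2017). K-optimal designs for parameters of shifted
Ornstein-Uhlenbeck processes and sheets. {\em J. Statist. Plann. Inference}
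{\bf 186}, 28--41. arXiv:1604.05489.

\bibitem[Baran et~al.(2015)]{BSS}
Baran, S., Sikolya, K. and Stehl\'\i k, M. (2015). Optimal designs for the
methane flux in troposphere. {\em Chemometr. Intell. Lab. Syst.} {\bf 146},
407--417. arXiv:1404.1839.

\bibitem[Baran and Stehl\'\i k(2015)]{BS}
Baran, S. and Stehl\'\i k, M. (2015). Optimal designs for parameters of
shifted Ornstein-Uhlenbeck sheets measured on monotonic sets.
{\em Statist. Probab. Lett.} {\bf 99}, 114--124. arXiv:1312.0099.

\bibitem[Bouafia(2026)]{Bouafia}
Bouafia, P. (2026). Magnitude and diversity of trees. arXiv:2605.03681.

\bibitem[Dasgupta et~al.(2021)]{DMK}
Dasgupta, S., Mukhopadhyay, S. and Keith, J. (2021). G-optimal grid designs
for kriging models. arXiv:2111.06632.

\bibitem[Gomi and Meckes(2025)]{GM}
Gomi, K. and Meckes, M. (2025). Magnitude and matrix inequalities.
arXiv:2509.24221.

\bibitem[Kise\v{l}\'ak and Stehl\'\i k(2008)]{KS}
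Kise\v{l}\'ak, J. and Stehl\'\i k, M. (2008). Equidistant and D-optimal
designs for parameters of Ornstein-Uhlenbeck process.
{\em Statist. Probab. Lett.} {\bf 78}, 1388--1396.

\bibitem[Leinster(2013)]{Leinster}
Leinster, T. (2013). The magnitude of metric spaces. {\em Doc. Math.}
{\bf 18}, 857--905.

\bibitem[Leinster and Meckes(2016)]{LM}
Leinster, T. and Meckes, M. W. (2016). The magnitude of a metric space: from
category theory to geometric measure theory. arXiv:1606.00095.

\bibitem[Pendyala(2026)]{Pendyala}
Pendyala, V. S. (2026). Thirteen results in magnitude theory.
arXiv:2610.13958.

\bibitem[Zagoraiou and Baldi Antognini(2009)]{ZA}
Zagoraiou, M. and Baldi Antognini, A. (2009). Optimal designs for parameter
estimation of the Ornstein-Uhlenbeck process.
{\em Appl. Stoch. Models Bus. Ind.} {\bf 25}, 583--600.

\end{thebibliography}

\end{document}
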